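# Gray-Box Optimization without the Optimistic Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential gray-box optimization, a known Lipschitz loss is applied to the $k$ outputs of a model that is linear in $d$ unknown parameters. Optimism attains regret $\tilde O(d\sqrt N)$ over $N$ steps, but it requires global minimization over actions and parameters jointly. We determine what is lost when the policy can only call solvers that keep the parameter fixed. The following rates are optimal up to logarithms for policies that make polynomially many black-box calls. They are capped at $N$ and assume that $d$ and $k$ exceed a constant times the logarithm of the number of calls.

For adaptively changing problems, a nominal solver combined with an experiment-design solver gives regret $(dN)^{2/3}$. A solver that accepts an additional linear term in the regressor gives $d^{3/2}\sqrt{kN}$, with two calls per step. For time-invariant problems, the same solver gives $d\sqrt{kN}$, with one call per step. These calls are convex programs if the loss and the action set are convex and the model is affine in the action.

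Outside the black-box model, we exhibit explicit time-invariant problems whose nominal and design problems are easy, but on which no polynomial-time policy improves the exponent $2/3$ unless $\mathrm{NP}=\mathrm{RP}$.

**Keywords:** gray-box optimization, dual control, oracle complexity, computational-statistical gap, linear bandit

## 1 Introduction

A gray-box model is usually built by someone who can already solve the resulting optimization problem once the parameters are known. It is natural to hope that the same solver can also operate the system while the parameters are being learned.

We examine this hope in the setting of Baumgärtner, Simpson, and Diehl (2026). At step $n$, an action $u\in\mathcal U_n$ costs

$$\varphi_n(u,\theta^\star)=l_n(u,A_n(u)\theta^\star)$$

and produces a noisy measurement of $A_n(u)\theta^\star\in\mathbb R^k$. Only $\theta^\star\in\mathbb R^d$ is unknown. Their method minimizes $\varphi_n(u,\theta)$ over $u$ and over all $\theta$ in a confidence set, and it has regret $O(d\sqrt N\log N)$.

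That guarantee needs a global minimizer of the joint problem, which the authors identify as a major practical obstacle. The joint problem is NP-hard already for a linear loss on a polytope (Dani et al., 2008), where the problem with a fixed parameter is a linear program.

Hardness of one subproblem does not exclude a different method with the same regret. We therefore ask for the best regret over *all* policies that use a given kind of solver. The answer depends on whether the solver can weigh cost against information within a single call.

### 1.1 Related Work

For linear bandits, Dani et al. (2008) replace the confidence ellipsoid by a polytope and obtain regret $\tilde O(d^{3/2}\sqrt N)$ with $2d$ linear optimizations per step. Linear Thompson sampling has the same guarantee with one optimization (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Hamidi and Bayati (2020) give lower bounds for Thompson sampling, whereas ours apply to every policy with a limited number of calls.

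For a fixed compact action set, Gopalan (2027) obtains $O(d\sqrt N)$ with one linear optimization per step. Our time-invariant method covers nonlinear losses and several outputs. In the linear case it recovers that rate up to $\sqrt{\log N}$. Its analysis uses Gaussian widths to measure the quality of a design, as in Wagenmaker et al. (2021).

For nonlinear losses, Chowdhury and Gopalan (2021) subtract a Lipschitz exploration bonus, which generally destroys convexity. Plevrakis and Hazan (2020) and Cassel et al. (2022) obtain square-root regret in polynomial time for convex costs composed with an unknown linear map. The idea of writing a bonus as a maximum of linear terms, and solving one problem per term, comes from Dani et al. and Cassel et al. Our first method is a randomized version of it. Random perturbations of the objective also appear in model-based reinforcement learning (Wang and Li, 2023).

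Our lower bounds draw on three earlier ideas:

- A distant point can be hidden from a linear optimization oracle by a small ball (Brieden et al., 2001).
- Costly revealing actions produce the exponent $2/3$ in partial monitoring (Bartók et al., 2014).
- A learner can be run in an uninformative simulator to solve satisfiability (Kane et al., 2022).

Hazan and Koren (2016) study the related question of how much optimization oracles help in adversarial online learning.

### 1.2 Contribution

We consider a *nominal* solver, which minimizes the cost for a given parameter, and a *design* solver, which maximizes information. A *tilted* solver minimizes the nominal cost plus a linear function of $A_n(u)$.

The table gives the optimal regret of black-box policies with polynomially many calls, up to logarithmic factors and capped at $N$. Our lower bounds assume $d\ge C\log(MN)$, where $M$ is the number of calls per step. The first two rows also assume $k\ge C\log(MN)$.

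| Available solvers | Adaptively changing problems | Time-invariant problems |
|---|---|---|
| nominal | $N$ | $N$ |
| nominal and design | $(dN)^{2/3}$ | between $d^{1/3}N^{2/3}$ and $(dN)^{2/3}$ |
| tilted | $d^{3/2}\sqrt{kN}$ | $d\sqrt{kN}$ |
| optimistic (previously known) | $d\sqrt N$ | $d\sqrt N$ |

For the tilted solver on changing problems, we determine the whole trade-off between computation and regret. Whenever $M\ge2$ and $\log(MN)\le d/C$, the optimal regret is

$$\min\left\{N,\ d\sqrt N\,\sqrt{\frac{d}{\log M}\Big(1+\frac{k}{\log M}\Big)}\right\}$$

up to a factor $O(\log^2N)$ (Theorems 3 and 6).

We also show that the exponent $2/3$ persists for polynomial-time policies that see the entire problem, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 7). This obstruction requires nonsmoothness: for uniformly smooth losses, nominal and design solvers give square-root regret (Proposition 5).

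### 1.3 Outline

Section 2 defines the problem and the solvers, and Section 3 collects facts on least squares. Sections 4 and 5 present and analyze the methods. Section 6 proves the lower bounds. Sections 7 and 8 treat linear bandits and two examples, and Section 9 concludes.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\Lambda^2=x^\top\Lambda x$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle G,A\rangle=\operatorname{tr}(G^\top A)$. Throughout, $N\ge2$ and $L=\log(1+N)$. The letters $c,C$ denote positive universal constants.

## 2 Problem statement

At step $n=0,\dots,N-1$, the environment fixes a compact set $\mathcal U_n$ and continuous maps $A_n:\mathcal U_n\to\mathbb R^{k\times d}$ and $l_n:\mathcal U_n\times\mathbb R^k\to\mathbb R$. The policy then chooses $u_n\in\mathcal U_n$, using private randomness, and observes

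$$y_n=A_n(u_n)\theta^\star+v_n.$$

We call $A_n(u)$ the *regressor* of $u$. Let $u_n^\star$ minimize $\varphi_n(\cdot,\theta^\star)$. The gap and the regret are

$$\Delta_n(u)=\varphi_n(u,\theta^\star)-\varphi_n(u_n^\star,\theta^\star),\qquad R_N=\sum_{n<N}\Delta_n(u_n).$$

A problem is *time-invariant* if $(\mathcal U_n,A_n,l_n)$ does not depend on $n$. In an *adaptively changing* problem, this triple may depend on $\theta^\star$ and on past actions and measurements. The analysis of optimism covers both cases.

**Assumption 1 (Normalization).** We have $\|\theta^\star\|\le1$. For all $n$ and $u$, we have $\|A_n(u)\|_2\le1$ and $\Delta_n(u)\le2$, and $l_n(u,\cdot)$ is $1$-Lipschitz on $\mathbb R^k$.

**Assumption 2 (Subgaussian noise).** Conditionally on everything that precedes the measurement, $\mathbb E\exp(b^\top v_n)\le\exp(\|b\|^2/2)$ for all $b\in\mathbb R^k$.

Both assumptions are in force throughout.

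**Definition (Solvers).** At step $n$, the solvers return the following actions.

- The *nominal solver* takes $\theta\in\mathbb R^d$ and returns a minimizer of $\varphi_n(u,\theta)$.
- The *design solver* takes $\Lambda\succ0$ and returns a maximizer of $\|A_n(u)\Lambda^{-1/2}\|_F$.
- The *tilted solver* takes $\theta\in\mathbb R^d$ and $G\in\mathbb R^{k\times d}$ and returns a minimizer of $\varphi_n(u,\theta)+\langle G,A_n(u)\rangle$.

Ties are broken by an arbitrary measurable rule.

**Definition (Black-box policy).** A black-box policy with budget $M$ makes at most $M$ solver calls per step. It learns of an action $u$, together with $A_n(u)$ and $l_n(u,\cdot)$, only when a solver returns it, and it plays only such actions. Its other computations are unrestricted.

## 3 Linear least-squares estimation and confidence sets

Define

$$\Lambda_n=I+\sum_{i<n}A_i(u_i)^\top A_i(u_i),\qquad \mu_n=\Lambda_n^{-1}\sum_{i<n}A_i(u_i)^\top y_i,$$

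and put $w_n(u)=\|A_n(u)\Lambda_n^{-1/2}\|_2$ and $\gamma=2\sqrt{dL}$.

We use the multi-output confidence bound stated in Section 3 of Baumgärtner et al. (2026), which refines that of Abbasi-Yadkori et al. (2011). With probability at least $1-\delta$, for all $n<N$,

$$\|\mu_n-\theta^\star\|_{\Lambda_n}^2\le1+\log\det\Lambda_n+2\log(1/\delta).$$

**Lemma 1 (Confidence event).** The event $\mathcal E_n=\{\|\mu_n-\theta^\star\|_{\Lambda_n}\le\gamma\}$ has probability at least $1-1/N$. On this event,

$$|\varphi_n(u,\mu_n)-\varphi_n(u,\theta^\star)|\le\gamma w_n(u)\quad\text{for all }u.$$

*Proof.* Take $\delta=1/N$. Since $\Lambda_n\preceq(1+N)I$, we have $\log\det\Lambda_n\le dL$, and $1+dL+2L\le4dL$. The second claim follows from the Lipschitz property. ∎

In particular, the steps at which $\mathcal E_n$ fails contribute at most $2$ to $\mathbb ER_N$.

**Lemma 2 (Elliptical potential).** For any sequence of actions,

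$$\sum_{n<N}w_n(u_n)^2\le\sum_{n<N}\|A_n(u_n)\Lambda_n^{-1/2}\|_F^2\le2dL.$$

*Proof.* The singular values $\sigma_j$ of $A_n(u_n)\Lambda_n^{-1/2}$ are at most $1$. Hence

$$\sum_j\sigma_j^2\le2\sum_j\log(1+\sigma_j^2)=2\log\frac{\det\Lambda_{n+1}}{\det\Lambda_n}.$$

Sum over $n$. ∎

## 4 Methods for Gray-Box Optimization with a Tilted Solver

Both methods use tilts of rank one. Each subproblem has the form

$$\min_{u\in\mathcal U_n}\ l_n(u,A_n(u)\mu)+g^\top A_n(u)\eta.\tag{1}$$

Its objective needs two evaluations of the model. It is a convex program if $\mathcal U_n$ is convex, $l_n$ is jointly convex and $A_n$ is affine.

**Method A (changing problems).** Fix $M\ge2$ and let $q=\lfloor M/2\rfloor$. At each step, draw independent uniform unit vectors $g_1,\dots,g_q\in\mathbb R^k$ and $\xi_1,\dots,\xi_q\in\mathbb R^d$. Let $\kappa=\mathbb E\max_i|g_{i,1}\xi_{i,1}|$, where the second index denotes the first coordinate. Play a minimizer of $\varphi_n(u,\mu_n)-b_n(u)$, where

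$$b_n(u)=\frac\gamma\kappa\max_{i\le q}\big|g_i^\top A_n(u)\Lambda_n^{-1/2}\xi_i\big|.$$

This takes $2q\le M$ calls: solve (1) for each index and each sign, and keep the best result.

For time-invariant problems, the factor $\gamma$ in the tilt can be replaced by a constant. To do so, we keep the estimate fixed while the data for the next estimate are collected.

**Method B (time-invariant problems).** Let $\beta=4\sqrt\pi\,c_0$, with $c_0$ the universal constant of Lemma 11, and let $\hat\theta_0=0$. Phase $j=0,1,\dots$ has $2^j$ steps and starts from $\Gamma_0=I$. At step $i$ of the phase, draw independent $g_i\sim\mathcal N(0,I_k)$ and $\xi_i\sim\mathcal N(0,I_d)$. Play

$$u_i\in\arg\min_u\ \varphi(u,\hat\theta_j)-\beta\,g_i^\top A(u)\Gamma_i^{-1/2}\xi_i,$$

and set $\Gamma_{i+1}=\Gamma_i+A(u_i)^\top A(u_i)$. At the end of the phase, set

$$\hat\theta_{j+1}=\Gamma_{2^j}^{-1}\sum_iA(u_i)^\top y_i,$$

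using only the data of that phase. This method makes one call per step and does not need to know $N$.

## 5 Regret Analysis

**Theorem 3 (Tilted solver, changing problems).** Method A satisfies

$$\mathbb ER_N\le2+\frac{6dL\sqrt N}{\kappa}\le C\,dL\sqrt N\sqrt{\Big(1+\frac d{\log M}\Big)\Big(1+\frac k{\log M}\Big)}.$$

*Proof.* On $\mathcal E_n$, Lemma 1 and the choice of $u_n$ give

$$\Delta_n(u_n)\le\gamma w_n(u_n)+b_n(u_n)+\big[\gamma w_n(u_n^\star)-b_n(u_n^\star)\big].$$

The event $\mathcal E_n$ and the action $u_n^\star$ are determined before the vectors $g_i,\xi_i$ are drawn. By Lemma 9, the bracket therefore has nonpositive conditional expectation.

Moreover, $b_n\le\gamma w_n/\kappa$ and $\kappa\le1$. Lemma 2 and the Cauchy–Schwarz inequality yield

$$\mathbb ER_N\le2+\frac{2\gamma}\kappa\sqrt{2NdL}\le2+\frac{6dL\sqrt N}\kappa.$$

The lower bound on $\kappa$ in Lemma 9 gives the second inequality. ∎

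**Theorem 4 (Tilted solver, time-invariant problems).** On every time-invariant problem, Method B satisfies

$$\mathbb ER_N\le C\,d\sqrt{kNL}.$$

*Proof.* We measure the quality of the estimate by

$$\varepsilon_j=\sup_u\Big(\|A(u)(\hat\theta_j-\theta^\star)\|-\tfrac12\Delta(u)\Big).$$

Then $\varepsilon_j\ge0$ and $\varepsilon_0\le1$. For all $u$,

$$\tfrac12\Delta(u)-\varepsilon_j\le\varphi(u,\hat\theta_j)-\varphi(u^\star,\theta^\star)\le\tfrac32\Delta(u)+\varepsilon_j.\tag{2}$$

Every phase that starts before time $N$ has $2^j\le N$. We may complete the last phase, since this only increases the regret.

*Step 1: the regret of one phase.* Put $X_i(u)=\beta g_i^\top A(u)\Gamma_i^{-1/2}\xi_i$. Optimality of $u_i$ and (2) imply, for all $u$,

$$X_i(u)-\tfrac32\Delta(u)\le2\varepsilon_j+X_i(u_i)-\tfrac12\Delta(u_i).\tag{3}$$

We have $|X_i(u_i)|\le\beta\|g_i\|\|\xi_i\|\,\|A(u_i)\Gamma_i^{-1/2}\|_2$. The Cauchy–Schwarz inequality and Lemma 2, applied within the phase, give

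$$\sum_{i<2^j}\mathbb E|X_i(u_i)|\le a\,2^{j/2},\qquad a=\beta d\sqrt{2kL}.\tag{4}$$

Take $u=u^\star$ in (3). Since $\mathbb EX_i(u^\star)=0$,

$$\sum_{i<2^j}\mathbb E\Delta(u_i)\le4\cdot2^j\,\mathbb E\varepsilon_j+2a\,2^{j/2}.\tag{5}$$

*Step 2: the design covers all good actions.* For a fixed $\Gamma\succ0$ and independent standard Gaussian vectors $g,\xi$, define

$$W(\Gamma)=\mathbb E\sup_u\Big(\beta|g^\top A(u)\Gamma^{-1/2}\xi|-\tfrac32\Delta(u)\Big).$$

The supremum is a convex function of $\Gamma^{-1/2}\xi$, a centered Gaussian vector with covariance $\Gamma^{-1}$. Hence $W$ is nonincreasing in the positive semidefinite order.

Let $u_i'$ be the action that would have been chosen with $-g_i$ in place of $g_i$. Applying (3) with both signs gives

$$\sup_u\big(|X_i(u)|-\tfrac32\Delta(u)\big)\le2\varepsilon_j+|X_i(u_i)|+|X_i(u_i')|.$$

The last two terms have the same distribution. Write $\Gamma=\Gamma_{2^j}$, so that $\Gamma\succeq\Gamma_i$. Taking expectations, averaging over $i$ and using (4), we obtain

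$$\mathbb EW(\Gamma)\le2\,\mathbb E\varepsilon_j+2a\,2^{-j/2}.\tag{6}$$

*Step 3: the next estimate.* The actions of a phase do not depend on the measurements of that phase. Condition on the earlier phases and on all vectors $g_i,\xi_i$ of this phase, so that its regressors are fixed. Then

$$\hat\theta_{j+1}-\theta^\star=\Gamma^{-1/2}\zeta,\qquad\zeta=\Gamma^{-1/2}\Big(\sum_iA(u_i)^\top v_i-\theta^\star\Big).$$

Let $\sigma$ be an independent random sign. Assumption 2 gives

$$\mathbb Ee^{\sigma b^\top\zeta}\le e^{\|b\|^2/2}\cosh(b^\top\Gamma^{-1/2}\theta^\star)\le e^{\|b\|^2}.$$

The quantity $\varepsilon_{j+1}$ is an even convex function of $\zeta$, so we may apply Lemma 11 to $\sigma\zeta/\sqrt2$. Using also $\|x\|=\sqrt{\pi/2}\,\mathbb E|g^\top x|$ and Jensen's inequality, we find that the conditional expectation of $\varepsilon_{j+1}$ is at most

$$\mathbb E\sup_u\Big(\sqrt\pi\,c_0|g^\top A(u)\Gamma^{-1/2}\xi|-\tfrac12\Delta(u)\Big)\le\tfrac14W(\Gamma).$$

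Together with (6), this gives

$$\mathbb E\varepsilon_{j+1}\le\tfrac12\mathbb E\varepsilon_j+\tfrac12a\,2^{-j/2}.$$

By induction, $\mathbb E\varepsilon_j\le3a\,2^{-j/2}$. By (5), phase $j$ has expected regret at most $14a\,2^{j/2}$. Summing over $2^j\le N$ proves the theorem. ∎

**Remark (Inexact solvers).** If every subproblem is solved to additive accuracy $\delta$, the same proofs add $O(N\delta)$ to both bounds.

We next record what can be achieved when cost and information are optimized separately.

**Proposition 5 (Nominal and design solvers).** The following hold for adaptively changing problems.

1. One design call and one nominal call per step suffice for $\mathbb ER_N\le2+8(dLN)^{2/3}$.
2. If every $l_n(u,\cdot)$ has a $1$-Lipschitz gradient, one design call and two nominal calls per step suffice for $\mathbb ER_N\le Cd^{3/2}L\sqrt N$.

*Proof.* At each step, call the design solver with $\Lambda_n$. Play its answer $u$ if $\|A_n(u)\Lambda_n^{-1/2}\|_F>\tau$. By Lemma 2, these steps cost at most $4dL/\tau^2$ in total. At every other step, all actions satisfy $\|A_n(u)\Lambda_n^{-1/2}\|_F\le\tau$.

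For part 1, play the nominal solution for $\mu_n$ at the other steps. Its gap is at most $2\gamma\tau$ on $\mathcal E_n$. The choice $\tau=(dL)^{1/6}N^{-1/3}$ gives the claim.

For part 2, draw a uniform unit vector $\xi$ and let $\eta=\gamma\sqrt{3d}\,\Lambda_n^{-1/2}\xi$. Solve the nominal problems for $\mu_n\pm\eta$, and play the solution with the smaller optimal value.

Let $A=A_n(u_n^\star)$ and $h=\nabla_zl_n(u_n^\star,A\mu_n)$. Since $\mathbb E\xi_1^2=1/d$ and $\mathbb E\xi_1^4\le3/d^2$, Hölder's inequality gives $\mathbb E|\xi_1|\ge1/\sqrt{3d}$. On $\mathcal E_n$, smoothness therefore yields

$$\begin{aligned}
\mathbb E_\xi\min_\pm\varphi_n(u_n^\star,\mu_n\pm\eta)&\le\varphi_n(u_n^\star,\mu_n)-\gamma\|\Lambda_n^{-1/2}A^\top h\|+\tfrac32\gamma^2\tau^2\\
&\le\varphi_n(u_n^\star,\theta^\star)+2\gamma^2\tau^2.
\end{aligned}$$

The true cost of $u_n$ exceeds the selected optimal value by at most $\gamma(1+\sqrt{3d})w_n(u_n)$. Take $\tau=N^{-1/4}$ and apply Lemma 2. ∎

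## 6 Lower Bounds

### 6.1 Black-box policies

**Theorem 6 (Lower bounds for black-box policies).** There are universal constants $c,C>0$ with the following property. Let $M\ge2$ and $m=\log(MN)$, and suppose $d\ge Cm$. For every black-box policy with budget $M$, and for each applicable bound below, there is a problem on which $\mathbb ER_N$ is at least that bound. The problem has standard Gaussian noise and a loss that is convex in $z$.

1. *Tilted solver.* For changing and time-invariant problems, respectively, the bounds are
$$c\min\Big\{N,\ d\sqrt N\sqrt{\tfrac dm\big(1+\tfrac km\big)}\Big\}\quad\text{and}\quad c\min\Big\{N,\ d\sqrt N\big(1+\tfrac{\sqrt k}m\big)\Big\}.$$

2. *Nominal and design solvers, with $k\ge Cm$.* The respective bounds are
$$c\min\{N,\ (d^2/m)^{1/3}N^{2/3}\}\quad\text{and}\quad c\min\{N,\ (d/m)^{1/3}N^{2/3}\}.$$

3. *Nominal solver alone, with $k\ge Cm$.* The bound is $cN$, already for time-invariant problems.

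The construction hides an action that is both optimal and informative. To make a solver return it, the policy must already know what this action would have revealed.

*Proof.* Let $r=\lceil12m\rceil$, $p=\lfloor d/2\rfloor$ and $\epsilon\in(0,1/2]$. Steps 1–4 assume $k\ge Cm$. Set $\rho=56r/\sqrt{kp}$ in case 1, and $\rho=0$ in the other cases. For large $C$, we have $k,p\ge2r$ and $\rho\le1$.

*Step 1: the actions.* There are three kinds.

- For every $B\in\mathbb R^{k\times d}$ with $\|B\|_F\le\rho$, there is a *free action* with regressor $B$ and loss $0$.
- In case 2 only, for every $B$ with $\|B\|_2\le1$ and $\|B\|_F^2\le r$, there is a *probe* with regressor $B$ and loss $1$.
- There is one *hidden action*, with regressor $H=UV^\top Q$ and loss $\|z-H\theta^\star\|-\epsilon/8$.

Here $U\in\mathbb R^{k\times r}$ and $V\in\mathbb R^{p\times r}$ have orthonormal columns, and $Q\in\mathbb R^{p\times d}$ satisfies $\|Q\|_2\le1$. Let $\omega$ be the first column of $V$. We will arrange that

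$$Q\theta^\star=s\,\omega\quad\text{with }s\ge\epsilon/4.\tag{7}$$

Free actions and probes are called *visible*. Each has gap at least $\epsilon/8$, and each probe has gap at least $1$. Assumption 1 holds whenever $\|\theta^\star\|\le1$.

Each solver selects a best visible action by a fixed rule, and returns it unless the hidden action is strictly better. The design solver never returns the hidden action, because $H$ is also the regressor of a probe.

Regard a nominal call as a tilted call with $G=0$. Call a query $(\theta,G)$ *lucky* if

$$e_1^\top V^\top Q\theta>\tfrac{\sqrt3}2\|V^\top Q\theta\|\qquad\text{or}\qquad\langle G,H\rangle<-\rho\|G\|_F.$$

Suppose (7) holds and a query is not lucky. With $x=V^\top Q\theta$,

$$\|H(\theta-\theta^\star)\|^2=\|x-se_1\|^2\ge\|x\|^2-\sqrt3\,s\|x\|+s^2\ge s^2/4.$$

The tilted objective of the hidden action is then at least $-\rho\|G\|_F$. A free action attains this value, so the hidden action is not returned.

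Suppose that, given $Q$ and the query, $U$ and $V$ are independent and uniformly distributed. By Lemma 10, the query is lucky with probability at most $3e^{-3r/8}$. Since $m\ge\log4$,

$$MN\cdot3e^{-3r/8}\le1/16.\tag{8}$$

Define the *reference run* as the run of the policy with the hidden action removed, using the same noise and private randomness. Its solver answers are fixed functions of the queries. As long as (7) holds, the actual run agrees with the reference run until the first lucky query. For the reference run, put

$$S_n=\sum_{i<n}A_i(u_i)^\top A_i(u_i).$$

We construct a random problem such that, with probability at least $1/2$, we have $\|\theta^\star\|\le1$ and the following alternative:

> **(∗)** Either $R_N\ge N\epsilon/8$, or the squared Frobenius norms of the regressors of the visible actions played sum to more than $D/\epsilon^2$.

We obtain $D=p/8$ for time-invariant problems and $D=d^2/2$ for changing problems.

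*Step 2: time-invariant problems.* Let $Q$ select the first $p$ coordinates. Draw $U,V$ independently and uniformly, and set $\theta^\star=\epsilon Q^\top\omega$. Then (7) holds.

Stop the reference run just before the first measurement that would raise $\operatorname{tr}S_n$ above $D/\epsilon^2$. Let $S$ be the matrix accumulated when the run stops or ends. Let $\mathbb P$ be the joint law of $(U,V)$ and the stopped run. Let $\mathbb P_0$ be the corresponding law when the measurements are generated with parameter $0$.

Under $\mathbb P_0$, the run is independent of $(U,V)$. The chain rule for relative entropy gives

$$\operatorname{KL}(\mathbb P_0\|\mathbb P)=\tfrac12\mathbb E_0[\theta^{\star\top}S\theta^\star]\le\frac{\epsilon^2}{2p}\mathbb E_0\operatorname{tr}S\le\frac1{16}.$$

By (8) and Pinsker's inequality, the stopped run contains a lucky query with $\mathbb P$-probability at most $1/16+1/4$. If it contains none, (∗) holds.

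*Step 3: changing problems.* Draw $\theta^\star\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=\epsilon^2/d$. Condition on the policy's private randomness and on the reference run before step $n$. This determines all reference queries of step $n$. The conditional law of $\theta^\star$ is $\mathcal N(\bar\theta_n,\Omega_n^{-1})$, where

$$\Omega_n=\sigma^{-2}I+S_n,\qquad\bar\theta_n=\Omega_n^{-1}\sum_{i<n}A_i(u_i)^\top y_i.$$

If $\operatorname{tr}S_n>D/\epsilon^2=d/(2\sigma^2)$, offer only the visible actions. Otherwise, at least $p+1$ eigenvalues $\lambda_i$ of $\Omega_n$ are at most $2\sigma^{-2}$.

Form a matrix $Q'$ whose rows are $p+1$ corresponding orthonormal eigenvectors, scaled by $\sqrt{\lambda_i\sigma^2/2}$. Multiply it on the left by a matrix with $p$ orthonormal rows that are orthogonal to $Q'\bar\theta_n$. The result $Q_n$ satisfies

$$\|Q_n\|_2\le1,\qquad Q_n\theta^\star\sim\mathcal N\big(0,\tfrac{\sigma^2}2I_p\big)\quad\text{conditionally.}$$

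Write $Q_n\theta^\star=s_n\omega$ with $s_n\ge0$ and $\|\omega\|=1$. Using fresh randomness, complete $\omega$ to a uniform frame $V$ and draw $U$. Offer the resulting hidden action at step $n$.

This rule uses only $\theta^\star$, past data and fresh randomness. It therefore defines an adaptively changing problem when applied to the actual run.

There are three exceptional events.

- Some reference query is lucky. Conditionally, $U$ and $V$ are independent and uniform, so (8) bounds the probability by $1/16$.
- Some $s_n$ is below $\epsilon/4$. Conditionally, $s_n^2$ has the law of $\epsilon^2\chi_p^2/(2d)$. Since $p\ge d/4$ and $\mathbb P(\chi_p^2\le p/2)\le e^{-p/16}$, the probability is at most $Ne^{-p/16}\le1/16$.
- We have $\|\theta^\star\|>2\epsilon$. By Markov's inequality, the probability is at most $1/4$.

Outside these events, $\|\theta^\star\|\le1$, the two runs agree, and (∗) holds.

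*Step 4: the choice of $\epsilon$.* In case 1, take

$$\epsilon=\min\{1/2,\ \rho^{-1}\sqrt{D/N}\}.$$

Then $N\rho^2\le D/\epsilon^2$, which excludes the second alternative in (∗). In case 3, that alternative is impossible, and we take $\epsilon=1/2$.

In case 2, take

$$\epsilon=\min\{1/2,\ (D/(rN))^{1/3}\}.$$

The second alternative then requires more than $D/(r\epsilon^2)\ge N\epsilon$ probes.

In every case, averaging over the random construction gives an admissible problem with $\mathbb ER_N\ge N\epsilon/16$. Substituting $D$ and $\rho$ proves cases 2 and 3. In case 1, it gives $c\min\{N,d^{3/2}\sqrt{kN}/m\}$ and $c\min\{N,d\sqrt{kN}/m\}$, respectively.

*Step 5: bounds with one output.* It remains to prove the terms of case 1 that do not involve $k$. These also cover $k<Cm$. We use linear bandits, with all but the first row of the regressor equal to zero.

For time-invariant problems, the bound $c\min\{N,d\sqrt N\}$ holds for every policy on the unit ball (Lattimore and Szepesvári, 2020, Theorem 24.2). If $d^2>N$, apply that theorem to $\lfloor\sqrt N\rfloor$ coordinates.

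For changing problems, repeat Step 3 with output $u^\top\theta$ and loss $l(u,z)=z$. The visible actions form the ball of radius $\rho=\sqrt{2r/p}$, which is at most $1/16$ for large $C$. The hidden action is $-Q_n^\top\omega$.

A tilted call now minimizes $u^\top x$ for some vector $x$. Call it lucky if $\omega^\top Q_nx>\rho\|x\|$. Only a lucky call returns the hidden action. By (9) in the appendix, a reference call is lucky with probability at most $e^{-r}$.

Outside the three exceptional events, the hidden action costs $-s_n\le-\epsilon/4$. Every visible action costs at least $-\rho\|\theta^\star\|\ge-\epsilon/8$. Thus (∗) holds, and Step 4 gives

$$\mathbb ER_N\ge c\min\{N,\ d^{3/2}\sqrt{N/m}\}.\qquad∎$$

**Remark (Other design criteria).** Case 2 holds for every design solver whose criterion depends on an action only through its regressor. The proof uses only that a probe has the same regressor as the hidden action.

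### 6.2 Explicitly given problems

A policy might inspect the formulas that define the problem. The next result shows that, in general, this does not remove the exponent $2/3$.

Let $\phi$ be a 3-CNF formula in $d$ variables, of length $|\phi|\ge d$. Let $N\ge8d^{3/2}$ be a perfect cube and set $\epsilon=N^{-1/3}$. The time-invariant problem $\mathcal P(\phi,N)$ has $k=d$ and action set $\{0\}\cup\{\pm1\}^d$. The idle action has $A(0)=0$ and $l(0,z)=0$. For $x\in\{\pm1\}^d$, set

$$A(x)=I,\qquad l(x,z)=\tfrac12\mathbf 1\{x\text{ violates }\phi\}+\|z-\epsilon x\|_\infty-\tfrac\epsilon2.$$

The measurement has independent $\pm1$ coordinates with mean $A(u)\theta^\star$. Assumptions 1 and 2 hold, the latter by Hoeffding's lemma.

Both auxiliary problems are easy. Any $x\in\{\pm1\}^d$ solves the design problem. For the nominal problem, an action with $x_i\theta_i\le0$ for some $i$ has positive cost, so it suffices to compare $0$ with $\operatorname{sign}(\theta)$.

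Proposition 5 therefore gives regret $\tilde O((dN)^{2/3})$ in polynomial time. Optimism gives $\tilde O(d\sqrt N)$ if computation is unrestricted.

**Theorem 7 (Hardness of improving the exponent).** Fix $a,\eta>0$. Suppose a randomized policy receives $(\phi,N)$, runs in time polynomial in $|\phi|$ and $N$, and satisfies

$$\mathbb ER_N\le|\phi|^aN^{2/3-\eta}$$

on every $\mathcal P(\phi,N)$ and for every $\|\theta^\star\|\le1$. Then $\mathrm{NP}=\mathrm{RP}$.

*Proof.* Given $\phi$, choose an admissible $N$, polynomial in $|\phi|$, for which the regret bound is at most $N^{2/3}/(64d)$. Run the policy with fair coin flips as measurements, which simulates $\theta^\star=0$. Stop and accept as soon as it plays a satisfying assignment. An unsatisfiable formula is never accepted.

Suppose $x^\star$ satisfies $\phi$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the stopped run for the parameters $0$ and $\epsilon x^\star$.

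For parameter $0$, a violating assignment has gap at least $1/2$. The expected number of violating assignments played is therefore at most $N^{2/3}/(32d)$. Each contributes relative entropy $-\frac d2\log(1-\epsilon^2)\le d\epsilon^2$, and the idle action contributes none. Hence $\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le1/32$, and the total variation distance is at most $1/8$.

For parameter $\epsilon x^\star$, the optimal cost is $-\epsilon/2$. A run that never plays a satisfying assignment has regret at least $N\epsilon/2=N^{2/3}/2$. By Markov's inequality, this has probability at most $1/32$.

The simulation thus accepts with probability at least $1-1/32-1/8>1/2$. This places 3-SAT in RP. ∎

## 7 The linear bandit problem

For $A_n(u)=u^\top$ and $l_n(u,z)=z$, the nominal and tilted solvers both reduce to linear optimization over $\mathcal U_n$.

**Corollary 8 (Linear bandits with a linear optimization oracle).** Let $M\ge2$ and $d\ge C\log(MN)$. For adaptively changing action sets, the optimal regret of black-box policies with $M$ linear optimizations per step lies between

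$$c\min\Big\{N,\ d^{3/2}\sqrt{\frac N{\log(MN)}}\Big\}\quad\text{and}\quad C\min\Big\{N,\ d^{3/2}L\sqrt{\frac N{\log M}}\Big\}.$$

The lower bound also holds for convex action sets.

*Proof.* Combine Theorem 3 for $k=1$ with Step 5 of the proof of Theorem 6. Taking convex hulls preserves the optimal costs and the validity of the solver answers. ∎

Under these conditions, the $\tilde O(d^{3/2}\sqrt N)$ guarantee of linear Thompson sampling is optimal up to logarithms among black-box policies with polynomially many calls. In particular, the $O(d\sqrt N)$ oracle-efficient guarantee for a fixed action set cannot extend to adaptively changing sets.

## 8 Illustrative examples

**Steel recycling.** In the application of Baumgärtner et al. (2026), the action lies in a simplex and the output is $z=u^\top\theta$. The loss is a linear price term plus a convex hinge penalty on $z$. Problem (1) is then the nominal linear program with perturbed prices. After rescaling to meet Assumptions 1 and 2, Method A has regret $\tilde O(d^{3/2}\sqrt N)$ with two linear programs per step, for arbitrary bounded price sequences.

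**Iterative learning control.** Let $\theta$ be an unknown impulse response, and let $A(u)$ be the Toeplitz matrix of an input trajectory $u$ in a box. For the tracking loss $\|z-z_{\mathrm{ref}}\|$, the optimistic subproblem couples $u$ and $\theta$ bilinearly, while (1) is a second-order cone program. For a fixed reference and after the same rescaling, Method B has regret $\tilde O(d\sqrt{kN})$ with one such program per trial.

## 9 Conclusions and Outlook

For general Lipschitz losses, being able to optimize a known model and to design experiments does not suffice for efficient square-root regret. A linear term in the regressor restores that rate. For black-box policies in the stated range of dimensions, the remaining price relative to optimism is $\sqrt{kd}$ on changing problems and $\sqrt k$ on time-invariant problems, up to logarithms.

Two questions remain open. For time-invariant problems with nominal and design solvers, we have determined the exponent of $N$ but not that of $d$. The instances that force the factor $\sqrt k$ are not convex programs in the action, so we do not know whether joint convexity can remove this factor.

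## Appendix A. Additional Lemmas

We use the spherical cap bound (Ball, 1997, Lemma 2.2). For a uniform unit vector $\omega\in\mathbb R^n$ and $t\ge0$,

$$\mathbb P(\omega_1>t)\le e^{-nt^2/2}.\tag{9}$$

**Lemma 9.** In the notation of Method A, every $B\in\mathbb R^{k\times d}$ satisfies

$$\mathbb E\max_{i\le q}|g_i^\top B\xi_i|\ge\kappa\|B\|_2.$$

Moreover, $\kappa\ge c\,[(1+k/\log M)(1+d/\log M)]^{-1/2}$.

*Proof.* By rotation invariance, assume $B$ is diagonal with $B_{11}=\|B\|_2$. Flipping all coordinates of every $g_i$ except the first preserves their joint law. Averaging over this flip and using the triangle inequality proves the first claim.

For the second, write $g_{i,1}^2=Z^2/(Z^2+Y)$ with independent $Z\sim\mathcal N(0,1)$ and $Y\sim\chi_{k-1}^2$. We have $\mathbb P(Y\le2k)\ge1/2$ and $\mathbb P(Z^2\ge s)\ge e^{-s}/2$. Thus $g_{i,1}^2\ge s/(s+2k)$ with probability at least $e^{-s}/4$. The same holds for $\xi_{i,1}$, with $d$ in place of $k$.

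Take $s=\frac12\log M$. Both events hold for a given $i$ with probability at least $1/(16M)$. Since $q\ge M/3$, they hold for some $i$ with probability at least $1-e^{-1/48}$. ∎

**Lemma 10.** Let $r\ge2$ and $k,p\ge2r$. Let $U\in\mathbb R^{k\times r}$ and $V\in\mathbb R^{p\times r}$ be independent and uniformly distributed among matrices with orthonormal columns. For fixed $x\in\mathbb R^p$ and $G\in\mathbb R^{k\times p}$,

$$\mathbb P\Big(e_1^\top V^\top x>\tfrac{\sqrt3}2\|V^\top x\|\Big)\le e^{-3r/8}$$

and

$$\mathbb P\Big(\langle G,UV^\top\rangle<-\frac{56r}{\sqrt{kp}}\|G\|_F\Big)\le2e^{-r}.$$

*Proof.* The law of $V^\top x$ is rotation invariant in $\mathbb R^r$, so (9) gives the first bound.

For the second, we use concentration of Haar measure (Meckes, 2019, Theorem 5.17). If $f$ is $K$-Lipschitz on $SO(n)$ in the Frobenius norm, then

$$\mathbb P(f>\mathbb Ef+t)\le\exp\big(-(n-2)t^2/(24K^2)\big).$$

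For $n\ge4$ and $t=7K\sqrt{r/n}$, this is at most $e^{-r}$. Both frames can be realized as the first $r$ columns of Haar matrices.

The function $\|GV\|_F$ is $\|G\|_F$-Lipschitz and has mean at most $\sqrt{r/p}\,\|G\|_F$. It therefore exceeds $8\sqrt{r/p}\,\|G\|_F$ with probability at most $e^{-r}$.

Given $V$, the function $\langle G,UV^\top\rangle=\langle GV,U\rangle$ is centered and $\|GV\|_F$-Lipschitz in $U$. It is below $-7\sqrt{r/k}\,\|GV\|_F$ with probability at most $e^{-r}$. A union bound finishes the proof. ∎

The last lemma is a known strengthening of Talagrand's subgaussian comparison theorem, which we quote.

**Lemma 11 (van Handel, 2025).** There is a universal constant $c_0\ge1$ with the following property. Suppose a random vector $\zeta\in\mathbb R^d$ satisfies $\mathbb Ee^{b^\top\zeta}\le e^{\|b\|^2/2}$ for all $b$. Then, for $\xi\sim\mathcal N(0,I_d)$ and every convex $f:\mathbb R^d\to\mathbb R$,

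$$\mathbb Ef(\zeta)\le\mathbb Ef(c_0\xi).$$
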